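\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\al}{\alpha}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{\Large\bf A short proof of microscopic bulk universality at weak
non-Hermiticity for complex matrix models with a cut-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Akemann's universality result for the elliptic
complex matrix model perturbed by the real part of an even polynomial. At weak
non-Hermiticity all microscopic $k$-point functions, with any fixed number of
Dirac masses on the scale $1/N$, depend on the couplings only through the
equilibrium density of the Hermitian model. This holds at the origin or at any
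other real point, provided that this density is positive there. The
non-Gaussian integrals diverge over the full plane and are defined with a
fixed cut-off around the spectrum, which drops out of the limit. The proof
uses the maximum principle and one explicit polynomial with zeros at the
quantiles of the density. It needs neither asymptotics of orthogonal
polynomials nor universality for real eigenvalues.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}

Predictions drawn from a Gaussian matrix model are useful to the extent that
they survive a change of the weight. For Hermitian matrices with unitary
invariance this is well understood. On the scale of the level spacing, the
bulk correlations are given by the sine kernel and the potential only sets the
unit of length. We refer to \cite{BZ,ADMN} for derivations in the physics
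literature and to \cite{PS,DKMVZ,LL} for proofs.

For complex eigenvalues, Fyodorov, Khoruzhenko and Sommers \cite{FKS}
discovered the regime of weak non-Hermiticity, in which the imaginary parts
are comparable to the level spacing. Their Gaussian computation gave a kernel
that connects the sine kernel with that of Ginibre. Dirac mass terms were
included in \cite{A01}, with a view to three-dimensional QCD. Akemann
\cite{A02} then found that the same correlations appear at the origin when the
real part of an even polynomial is added to the potential. This is the result
we prove here.

The derivation in \cite{A02} combines large-$N$ factorization, an assumed
smooth limit of the recursion coefficients and loop equations to obtain a
differential equation for the planar orthogonal polynomials. Its solutions are
normalized through a continuum form of the orthogonality relation and summed
over the degree. Akemann, Cikovic and Venker \cite{ACV} later described this
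argument as heuristic. They noted that such weights must be truncated to be
normalizable, as in \cite{EF}, and that local universality had not been shown
for the truncated models. Rigorous results on the weakly non-Hermitian kernel
include fixed trace ensembles \cite{ACV} and the almost-Hermitian Gaussian and
Laguerre ensembles \cite{AB}, both of which rely on classical orthogonal
polynomials. Matrices with independent, sufficiently smooth entries are
treated in \cite{Os} by local laws and the reverse heat flow. We know of no
earlier rigorous proof for the potentials of \cite{A02}.

Our argument works with the whole space of weighted polynomials and never
determines an orthogonal basis. Two estimates suffice. The maximum principle
shows that limits of weighted polynomials of bounded norm contain only
frequencies $|u|\leq\pi\rho$, where $\rho>0$ is the Hermitian density at the
point under study. Conversely, the weighted polynomial with zeros at the
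quantiles of the density tends to a sine, and removing three neighboring zeros
from it yields a complete family of functions with these frequencies. The
kernel then follows from Plancherel's formula. A crude bound on the polynomial
is enough, so the edges and gaps of the spectrum need no separate analysis.

These ideas have precedents. The identification of a scaling limit as the
reproducing kernel of a Paley--Wiener space is due to Lubinsky \cite{Lub}; see
\cite{LL} for varying weights on the line. Cronvall and Wennman \cite{CW} use
Hilbert spaces of entire functions at the edge of normal matrix models.
Closest in outline is the work of Huang \cite{Hu} on fixed measures on convex
bodies, which also pairs a growth bound with approximating polynomials, built
there from Chebyshev polynomials. Discretizing the equilibrium measure is a
standard tool of weighted approximation \cite{Tot,ST}. Taking the integer part
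of a counting function, and dividing out a few zeros to pay for the error, is
familiar from the construction of multipliers of exponential type \cite{Koo}.
Our contribution is to combine these devices into a complete proof for the
weakly non-Hermitian model.

Section \ref{model} introduces the model, its cut-off and our assumptions.
The two estimates are proved in Section \ref{asym}. In Section \ref{uni} we
state the universality theorem and deduce it, first without and then with
masses. Section \ref{con} contains our conclusions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The model}\label{model}

For $z=x+iy$, $0\leq\tau<1$ and fixed real couplings $g_{2k}$, the potential of
\cite{A02} is
\be
V(z,z^*)=\frac{|z|^2-\tau\re z^2}{1-\tau^2}+\re\Big(Q(z)-\frac{z^2}{2}\Big),
\qquad
Q(z)=\frac{z^2}{2}+\sum_{k=2}^d\frac{g_{2k}}{2k}\,z^{2k}.
\label{V}
\ee
The Schur decomposition reduces the integral over complex $N\times N$ matrices
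to an integral over eigenvalues, which we take as the definition of the model:
\be
\mathcal Z_N^{(2N_f)}=\int_{D^N}\prod_{j=1}^N\Big(d^2z_j\,
e^{-NV(z_j,z_j^*)}\prod_{f=1}^{N_f}|z_j-x_0-im_f|^2\Big)
\prod_{j<l}|z_j-z_l|^2 .
\label{Z}
\ee
Here $x_0\in\mathbb R$ is the point to be magnified, and \cite{A02} concerns
$x_0=0$. The correlation function $R_N^{(2N_f)}(z_1,\ldots,z_k)$ is
$N!/(N-k)!$ times the $k$-point marginal of the normalized integrand.

In \cite{A02} the integrals are written over $D=\mathbb C$. They then diverge
whenever $\deg Q\geq4$, because $V\to-\infty$ in some sectors of the plane. A
cut-off is therefore needed to give the statement a meaning. Following
\cite{EF} we confine the eigenvalues to an $N$-independent Borel set $D$.

Let $\rho$ be a continuous probability density on $\mathbb R$ with compact
support $\sigma$. Its logarithmic potential
\be
U(z)=\int dt\,\rho(t)\log|z-t|
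\ee
is continuous on $\mathbb C$, harmonic off $\sigma$ and even in $y$. We assume
that $D$ contains a complex neighborhood of $\sigma$ and that, for some
constants $\ell$ and $C$,
\begin{align}
2U(x)-Q(x)&\leq\ell\quad\mbox{for all }x+iy\in D,
\quad\mbox{with equality for }x\in\sigma,
\label{A}\\
\re Q(z)&\geq|z|-C(1+y^2)\quad\mbox{for all }z\in D.
\label{B}
\end{align}
Eq.~(\ref{A}) is the equilibrium condition that makes $\rho$ the macroscopic
density of the Hermitian model with potential $Q$. Eq.~(\ref{B}) will make the
integrals converge.

These assumptions cover every $Q$ with positive leading coefficient. For such
$Q$ the equilibrium measure on $\mathbb R$ has a continuous, compactly
supported density satisfying eq.~(\ref{A}) on the whole line \cite{ST,DKM}.
Eq.~(\ref{B}) then holds for any $D$ inside a horizontal strip, in particular
for any bounded $D$. In the Gaussian case it also holds for $D=\mathbb C$. The
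one-cut densities of \cite{A02} have the form
$\rho(x)=\frac1{2\pi}q(x)\sqrt{c^2-x^2}$ with an even polynomial $q$. If $q>0$
on $[-c,c]$, they are admitted for either sign of the leading coupling by
taking $D$ close enough to $[-c,c]$, since $(2U-Q)'=-q(x)\sqrt{x^2-c^2}$ for
$x>c$.

The microscopic limit at weak non-Hermiticity is $N\to\infty$ with $N_f$ and
\be
\al^2=N(1-\tau^2),\qquad \xi=N(z-x_0),\qquad \mu_f=Nm_f
\label{scale}
\ee
held fixed, where $\al>0$ and the $\mu_f$ are real. We assume
\be
a\equiv\pi\rho(x_0)>0 .
\label{a}
\ee
The variables $z$ and $\xi$ are always related by eq.~(\ref{scale}). We write
$\eta=\im\xi$, and $D_N=N(D-x_0)$ with indicator function $\chi_N$. Since
$x_0\in\sigma$, every compact set lies in $D_N$ for large $N$. From now on $N$
is sufficiently large, and $C$ denotes positive constants independent of $N$
and $\xi$.

Inserting $|z|^2=\re z^2+2y^2$ into eq.~(\ref{V}) gives the exact identity
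\be
NV=N\re Q(z)+\beta\re z^2+\frac{2\eta^2}{\al^2},\qquad
\beta=\frac{\al^2}{2(1+\tau)^2}\to\frac{\al^2}{8}.
\ee
The weight therefore factorizes as $e^{-NV}=e^{N\ell}|\phi_N(\xi)|^2w(\xi)$,
with
\be
\phi_N(\xi)=\exp\Big[-\frac N2\big(Q(z)+\ell\big)-\frac\beta2z^2\Big],\qquad
w(\xi)=e^{-2\eta^2/\al^2}.
\label{phi}
\ee
All couplings sit in the entire function $\phi_N$, which we attach to the
polynomials. We define
\be
\cH_N=\{p\,\phi_N:\ p\mbox{ a polynomial},\ \deg p<N+N_f\},\qquad
\langle F,G\rangle_N=\int_{D_N}d^2\xi\,w\,FG^* .
\label{HN}
\ee
The norms $\|F\|_N$ are finite for large $N$ by eq.~(\ref{B}). The reproducing
kernel of $\cH_N$ is $L_N(\xi,\zeta^*)=\sum_le_l(\xi)e_l(\zeta)^*$ for any
orthonormal basis $e_l$. It satisfies
\be
F(\zeta)=\langle F,L_N(\cdot,\zeta^*)\rangle_N\qquad\mbox{for all }F\in\cH_N.
\label{rep}
\ee
Let $\cH_N^\mu$ be the $N$-dimensional subspace in which $p$ is divisible by
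$\prod_f(\xi-i\mu_f)$, and let $L_N^\mu$ be its reproducing kernel. By
Vandermonde's formula the integrand of eq.~(\ref{Z}) is proportional to
$|\det[e_l(\xi_j)]|^2\prod_jw(\xi_j)$, where the $e_l$ now form an orthonormal
basis of $\cH_N^\mu$. Integrating out $N-k$ variables as usual \cite{Mehta}
gives
\be
N^{-2k}R_N^{(2N_f)}(z_1,\ldots,z_k)=\prod_{j=1}^kw(\xi_j)\,
\det_{1\leq j,l\leq k}\big[L_N^\mu(\xi_j,\xi_l^*)\big].
\label{det}
\ee

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The asymptotics of weighted polynomials}\label{asym}

We will compare $\cH_N$ with the space $\cH$ of entire functions
\be
F(\xi)=\int_{-a}^adu\,\hat F(u)\,e^{iu\xi},\qquad \hat F\in L^2[-a,a],
\ee
equipped with the scalar product of $L^2(w)\equiv L^2(\mathbb C,w\,d^2\xi)$.
Plancherel's formula on each horizontal line gives
\be
\langle F,G\rangle=\int_{-a}^adu\,\omega\,\hat F\hat G^*,\qquad
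\omega(u)=2\pi\int d\eta\,e^{-2u\eta-2\eta^2/\al^2}
=\al\pi\sqrt{2\pi}\,e^{\al^2u^2/2}.
\label{Pl}
\ee
Thus $\cH$ is a Hilbert space, and its reproducing kernel is
\be
L(\xi,\zeta^*)=\int_{-a}^a\frac{du}{\omega(u)}\,e^{iu(\xi-\zeta^*)}.
\label{L}
\ee
By the Paley--Wiener theorem \cite[Thm.~19.3]{Ru}, an entire function belongs
to $\cH$ if it is square integrable on $\mathbb R$ and bounded by
$Ce^{a|\xi|}$.

Both of our estimates are expressed through the envelope
\be
E_N(\xi)=e^{NU(z)}|\phi_N(\xi)|=e^{Nh(z)-\frac\beta2\re z^2},\qquad
h=U-\tfrac12(\re Q+\ell).
\ee
It has the following three properties, with $c_0=e^{-\al^2x_0^2/16}$:
\begin{align}
E_N(\xi)&\geq1/C&&\mbox{for }z\in\sigma,\label{E1}\\
E_N(\xi)&\to c_0\,e^{a|\eta|}&&\mbox{locally uniformly in }\xi,\label{E2}\\
E_N(\xi)&\leq C\,e^{\eta^2/(2\al^2)}&&\mbox{for }\xi\in D_N.\label{E3}
\end{align}
The first holds because $h=0$ on $\sigma$. For the other two, note that $h$ is
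even in $y$, that $\partial_y\re Q$ vanishes on $\mathbb R$, and that for
$y>0$
\be
0\leq\partial_yU(z)=\int dt\,\frac{y\,\rho(t)}{(x-t)^2+y^2}\leq\pi\max\rho .
\label{Poi}
\ee
This is $\pi$ times the Poisson integral of the continuous function $\rho$.
Hence $\partial_yh\to a$ as $z\to x_0$ with $y>0$. Since $h$ vanishes on a
real neighborhood of $x_0$, integration in $y$ gives eq.~(\ref{E2}). On a
bounded part of $D$ the same integration, starting from $h(x)\leq0$, gives
$h\leq C|y|$. For large $|z|$ in $D$, eq.~(\ref{B}) and $U(z)\leq\log|2z|$
give $h\leq Cy^2$. Together with $-\re z^2\leq y^2$ this shows that
$\log E_N\leq C(|\eta|+\eta^2/N)$ on $D_N$, which implies eq.~(\ref{E3}).

Our first statement says that no frequencies beyond $a$ survive in the limit.

\medskip\noindent
{\bf(I)} {\it If $F_N\in\cH_N$ have bounded norms, then every subsequence has
a further subsequence that converges locally uniformly to an element of
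$\cH$.}
\medskip

To prove it, take $F=p\,\phi_N\in\cH_N$. If $z\in\sigma$, the unit disc around
$\xi$ lies in $D_N$, and $w\geq e^{-2/\al^2}$ on it. The mean value inequality
\be
|F(\xi)|^2\leq\frac1\pi\int_{|\zeta-\xi|<1}d^2\zeta\,|F(\zeta)|^2
\label{mean}
\ee
then gives $|F(\xi)|\leq C\|F\|_N$. Now consider, as a function of $z$,
\be
\log|p|-(N+N_f)U=\log\frac{|F|}{E_N}-N_fU .
\ee
It is upper semicontinuous on $\mathbb C$, subharmonic off $\sigma$, and tends
to $-\infty$ at infinity because $\deg p<N+N_f$. Its maximum is therefore
attained on $\sigma$. With eq.~(\ref{E1}) we obtain the Bernstein--Walsh type
bound
\be
|F(\xi)|\leq C\,\|F\|_N\,E_N(\xi)\,e^{N_fU(z)}\qquad
\mbox{for all }F\in\cH_N,\ \xi\in\mathbb C .
\label{BW}
\ee
By eq.~(\ref{E2}) the $F_N$ are locally uniformly bounded. Montel's theorem
provides convergent subsequences, and each limit obeys
$|F(\xi)|\leq Ce^{a|\eta|}$. By Fatou's lemma $F\in L^2(w)$. Integrating
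eq.~(\ref{mean}) over real $\xi$ shows that $F$ is square integrable on
$\mathbb R$. So $F\in\cH$, and (I) is proved.

The second statement says that all frequencies up to $a$ do occur.

\medskip\noindent
{\bf(II)} {\it The functions
\be
F_j(\xi)=\frac{\sin a\xi}{\prod_{l=j-1}^{j+1}(\xi-\pi l/a)},\qquad
j\in\mathbb Z,
\label{Fj}
\ee
span a dense subspace of $\cH$. For each $j$ there are $F_{j,N}\in\cH_N$ with
$F_{j,N}\to F_j$ locally uniformly and $\chi_NF_{j,N}\to F_j$ in $L^2(w)$.}
\medskip

For the first claim we put $s=a\xi/\pi-j$ and $v=\pi u/a$ in
\be
\int_{-\pi}^\pi dv\,(1+\cos v)\,e^{ivs}=\frac{2\sin\pi s}{s(1-s^2)} .
\ee
This shows that $F_j\in\cH$, with $\hat F_j$ a nonzero multiple of
$(1+\cos\frac{\pi u}{a})e^{-i\pi ju/a}$. If $G\in\cH$ is orthogonal to all
$F_j$, then by eq.~(\ref{Pl}) all Fourier coefficients of
$(1+\cos\frac{\pi u}{a})\,\omega\,\hat G$ on $[-a,a]$ vanish. Hence $G=0$.

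For the second claim we introduce the integrated density
\be
M_N(t)=\int_0^tds\,\rho(x_0+s/N).
\ee
It is continuous and nondecreasing, with total increase $N$. Its integer part
$\lfloor M_N\rfloor$ therefore has exactly $N$ unit jumps. They occur at the
quantiles $t_j=\min\{t:M_N(t)=j\}$, for the integers
$M_N(-\infty)<j\leq M_N(\infty)$. The $t_j$ increase with $j$. Since
$M_N(t)\to at/\pi$, we have $t_j\to\pi j/a$ for each fixed $j$. We set
\be
T_N(\xi)=\prod_j(\xi-t_j),\qquad
S_N(\xi)=\sin(ia)\,\frac{T_N(\xi)\phi_N(\xi)}{T_N(i)\phi_N(i)},
\ee
and claim that
\be
|S_N(\xi)|\leq C\,(1+|\xi|)^2\,E_N(\xi)\qquad\mbox{for all }\xi\in\mathbb C .
\label{S}
\ee

Suppose first that $|\eta|\geq1$, and let $\psi(t)=\log|\xi-t|-\log|i-t|$ for
real $t$. Both distances are at least $1$ and they differ by at most
$|\xi-i|$, so $|\psi|\leq\log(2+|\xi|)$. The derivative $\psi'$ is a
polynomial of degree at most two divided by $|\xi-t|^2|i-t|^2$, so it changes
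sign at most twice. As $\psi(\pm\infty)=0$, the total rise of $\psi$ is at
most $2\sup|\psi|$. Integrating by parts we find
\begin{align}
\log\Big|\frac{T_N(\xi)}{T_N(i)}\Big|-NU(z)+NU(x_0+i/N)
&=\int\psi\;d\big(\lfloor M_N\rfloor-M_N\big)\nonumber\\
&=\int dt\,\big(M_N-\lfloor M_N\rfloor\big)\,\psi'\nonumber\\
&\leq\int dt\,\max(\psi',0)\ \leq\ 2\log(2+|\xi|).
\label{parts}
\end{align}
If $|\eta|<1$, we compare $\xi$ with $\re\xi+i$. Moving to that point can only
increase $|T_N|$, whose zeros are real, and it changes $NU$ by at most
$\pi\max\rho$, by eq.~(\ref{Poi}). The left-hand side of eq.~(\ref{parts}) is
thus at most $2\log(1+|\xi|)+C$ for all $\xi$. Since $E_N(i)\to c_0e^a>0$,
eq.~(\ref{S}) follows.

This bound already determines the limit of $S_N$. By eq.~(\ref{E2}) the $S_N$
form a normal family, and any subsequential limit satisfies
\be
|S(\xi)|\leq C(1+|\xi|)^2e^{a|\eta|},\qquad S(i)=\sin(ia)\neq0,\qquad
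|S(-i)|=|S(i)| .
\ee
The last equality holds because $T_N\phi_N$ is real on $\mathbb R$. By
Hurwitz's theorem the zeros of $S$ are simple and are exactly the points
$\pi j/a$. Hadamard's factorization theorem gives
$S(\xi)=Ae^{b\xi}\sin a\xi$. Polynomial growth on $\mathbb R$ forces
$\re b=0$, and the two conditions at $\pm i$ force $\im b=0$ and $A=1$. Hence
\be
S_N(\xi)\to\sin a\xi\qquad\mbox{locally uniformly.}
\label{sin}
\ee

Finally we remove three zeros and define
\be
F_{j,N}(\xi)=\frac{S_N(\xi)}{(\xi-t_{j-1})(\xi-t_j)(\xi-t_{j+1})}.
\ee
This lies in $\cH_N$, as its polynomial factor has degree $N-3$. By
eq.~(\ref{sin}) it converges to $F_j$ uniformly on every sufficiently large
circle about the origin, and hence inside the circle as well. Using this on
one such disc, and eqs.~(\ref{S}) and (\ref{E3}) outside it, we get
\be
\chi_N\,|F_{j,N}|^2\,w\ \leq\ \frac{C_j\,e^{-\eta^2/\al^2}}{(1+|\xi|)^2}.
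\ee
The right-hand side is integrable over $\mathbb C$ and independent of $N$.
Dominated convergence completes the proof of (II).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universality of all correlation functions}\label{uni}

Multiplying eq.~(\ref{L}) by $\sqrt{w(\xi_1)w(\xi_2)}$ gives
\be
K_S(\xi_1,\xi_2^*)=e^{-(\eta_1^2+\eta_2^2)/\al^2}\,\frac{2}{\al\pi}
\int_0^{\pi\rho(x_0)}\frac{du}{\sqrt{2\pi}}\,e^{-\al^2u^2/2}
\cos\big(u(\xi_1-\xi_2^*)\big).
\label{KS}
\ee
This is the kernel of \cite{FKS}, and at $x_0=0$ it is the final result of
\cite{A02}.

\medskip\noindent
{\bf Theorem.} {\it Let $Q$, $\rho$ and $D$ be as in Section \ref{model},
satisfying eqs.~(\ref{A}) and (\ref{B}), and let $\rho(x_0)>0$. Fix $\al>0$,
$k\geq1$, $N_f\geq0$ and real $\mu_1,\ldots,\mu_{N_f}$. In the scaling
(\ref{scale}) the limit
\be
\rho_S^{(2N_f)}(\xi_1,\ldots,\xi_k)=\lim_{N\to\infty}N^{-2k}
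R_N^{(2N_f)}\Big(x_0+\frac{\xi_1}{N},\ldots,x_0+\frac{\xi_k}{N}\Big)
\ee
exists locally uniformly on $\mathbb C^k$. It depends on $Q$, $D$ and $x_0$
only through $\rho(x_0)$. Without masses it equals
$\det[K_S(\xi_j,\xi_l^*)]$, and for distinct masses
\be
\rho_S^{(2N_f)}(\xi_1,\ldots,\xi_k)=
\frac{\rho_S^{(0)}(\xi_1,\ldots,\xi_k,i\mu_1,\ldots,i\mu_{N_f})}
{\rho_S^{(0)}(i\mu_1,\ldots,i\mu_{N_f})}.
\label{ratio}
\ee
For arbitrary masses it equals $\prod_jw(\xi_j)\det[L^\mu(\xi_j,\xi_l^*)]$,
where $L^\mu$ is given by eq.~(\ref{proj}) below with $L$ in place of $L_N$.}
\medskip

We first show that
\be
L_N(\xi,\zeta^*)\to L(\xi,\zeta^*)\qquad\mbox{locally uniformly in }
(\xi,\zeta).
\label{conv}
\ee
Take any convergent sequence $\zeta_N\to\zeta$ and put
$G_N=L_N(\cdot,\zeta_N^*)$. By eqs.~(\ref{rep}), (\ref{BW}) and (\ref{E2}),
\be
\|G_N\|_N^2=G_N(\zeta_N)\leq C\,\|G_N\|_N ,
\ee
so the norms are bounded and (I) applies. Let $G\in\cH$ be the limit along a
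subsequence. The functions $\chi_NG_N$ are bounded in $L^2(w)$ and converge
locally uniformly, so they converge weakly to $G$. By (II) the functions
$\chi_NF_{j,N}$ converge in norm. We may therefore pass to the limit in the
reproducing identity:
\be
\langle F_j,G\rangle=\lim\,\langle F_{j,N},G_N\rangle_N
=\lim F_{j,N}(\zeta_N)=F_j(\zeta)=\langle F_j,L(\cdot,\zeta^*)\rangle .
\ee
The $F_j$ span a dense subspace, so $G=L(\cdot,\zeta^*)$. This holds for every
subsequential limit and every sequence $\zeta_N\to\zeta$, which proves
eq.~(\ref{conv}). For $N_f=0$ the theorem now follows from eq.~(\ref{det}).

We turn to the masses. The subspace $\cH_N^\mu$ is the common null space of
$N_f$ linearly independent functionals $\lambda_1,\ldots,\lambda_{N_f}$ on
$\cH_N$. They are the derivatives $F\mapsto F^{(s)}(i\mu)$, where $\mu$ runs
over the distinct masses and $s\geq0$ is less than the multiplicity of $\mu$.
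Each is represented as $\lambda_fF=\langle F,v_f\rangle_N$, with
$v_f(\zeta)^*=\lambda_fL_N(\cdot,\zeta^*)$. Subtracting the orthogonal
projection onto the span of the $v_f$ gives
\be
L_N^\mu(\xi,\zeta^*)=L_N(\xi,\zeta^*)
-\sum_{e,f=1}^{N_f}v_e(\xi)\,(\Gamma^{-1})_{ef}\,v_f(\zeta)^*,\qquad
\Gamma_{ef}=\lambda_ev_f .
\label{proj}
\ee
The $v_f$ and $\Gamma_{ef}$ are derivatives of $L_N$, so they converge by
eq.~(\ref{conv}) and Cauchy's formula. By eq.~(\ref{L}) the limit of $\Gamma$
is the Gram matrix of the functions $(iu)^se^{-\mu u}$ in
$L^2([-a,a],du/\omega)$. These are linearly independent, so the limit is
invertible. Thus $L_N^\mu\to L^\mu$ locally uniformly, and eq.~(\ref{det})
gives the limit of all correlation functions. For distinct masses $L^\mu$ is
the Schur complement of the block $L(i\mu_e,(i\mu_f)^*)$. The formula for a
block determinant then yields eq.~(\ref{ratio}), the relation found in
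\cite{A01}. This completes the proof of the theorem.

We close with two remarks. First, \cite{A02} states the massless result for
the kernel $K_N$ of the orthonormal polynomials, which carries the factor
$e^{-NV/2}$ in each argument. By eq.~(\ref{phi}), $N^{-2}K_N$ is obtained from
$\sqrt{w(\xi_1)w(\xi_2)}\,L_N$ on replacing $\phi_N$ by $|\phi_N|$. The phase
of $\phi_N(\xi)$ tends to $-Q'(x_0)\eta/2$, and so
\be
N^{-2}K_N(z_1,z_2^*)\to e^{\frac i2Q'(x_0)(\eta_1-\eta_2)}\,
K_S(\xi_1,\xi_2^*).
\ee
The prefactor cancels in determinants and equals $1$ at the origin.

Second, eq.~(\ref{KS}) remains correct, with $K_S=0$, at a real interior point
of $D$ where $\rho(x_0)=0$. There the proof of eq.~(\ref{E2}) gives
$\limsup E_N\leq c_0$ locally uniformly. Every limit in (I) is then a bounded
entire function in $L^2(w)$, and hence zero. So $L_N\to0$, and all correlation
functions vanish on the scale $1/N$ because
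$0\leq L_N^\mu(\xi,\xi^*)\leq L_N(\xi,\xi^*)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{con}

We have proved the universality of the kernel and of the massless and massive
correlation functions of \cite{A02}, with the divergent integrals defined by
any cut-off around the spectrum that obeys eqs.~(\ref{A}) and (\ref{B}). The
proof separates the roles of the two parameters. The Hermitian density fixes
the band of frequencies $|u|\leq\pi\rho(x_0)$, while $\al$ fixes the norm
$\omega(u)$ of each frequency. Equal masses, supports with several intervals
and bulk points away from the origin need no extra work. The last of these
cases was left open in \cite{A02}.

The asymptotics of individual orthogonal polynomials, an intermediate step in
\cite{A02}, are neither used nor established here. Being a compactness
argument, the proof gives no rate of convergence. We have not treated the
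spectral edges on their own scale, the chiral ensembles or strong
non-Hermiticity.

\end{document}
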